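\documentclass[onecolumn,english]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}

\newcommand{\A}{\mathbf{A}}\newcommand{\B}{\mathbf{B}}
\newcommand{\D}{\mathbf{D}}\newcommand{\I}{\mathbf{I}}
\newcommand{\K}{\mathbf{K}}\newcommand{\M}{\mathbf{M}}
\newcommand{\N}{\mathbf{N}}\newcommand{\W}{\mathbf{W}}
\newcommand{\bP}{\mathbf{P}}\newcommand{\R}{\mathbf{R}}
\newcommand{\bC}{\mathbf{C}}\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\x}{\mathbf{x}}\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}\newcommand{\be}{\mathbf{e}}
\newcommand{\br}{\mathbf{r}}\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}\newcommand{\bz}{\mathbf{z}}
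\newcommand{\one}{\mathbf{1}}\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\xs}{\mathbf{x}^{\star}}\newcommand{\xsT}{\mathbf{x}^{\star T}}
\newcommand{\cS}{\mathcal{S}}\newcommand{\eps}{\epsilon}
\newcommand{\Diag}{\mathrm{Diag}}\newcommand{\sgn}{\mathrm{sgn}}

\begin{document}

\title{Sparse Generalized Eigenvalue Problem via Vanishing Smoothing:
Convergence of the Iterates and Sharp Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the iteratively reweighted quadratic minorization (IRQM) algorithm of
Song, Babu and Palomar for sparse generalized eigenvectors. Its original
guarantee concerns limit points, requires exact eigenvectors, and applies to a
smoothed problem. We let the smoothing parameter vanish and allow as little as
one preconditioned ascent step per iteration. Under a mild decay condition, the
entrywise magnitudes of the iterates have finite length for every matrix pair and
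every starting point. The iterates themselves converge for almost every pair, and
for every pair after an arbitrarily small level shift. With exact eigenvectors, or
with an explicit schedule, the limit is stationary for the unsmoothed problem. For
the exponential surrogate, and for all but countably many $\ell_p$ surrogates,
every instance has finitely many stationary points, and the decay condition is not
needed for convergence. For the $\ell_1$ penalty the worst-case rates are exactly
$k^{-1/3}$ for the iterates and $k^{-4/3}$ for the objective. The upper bounds
hold in every dimension without any nondegeneracy assumption, and they are
attained by a sparse PCA problem in three variables.
\end{abstract}

\begin{IEEEkeywords}
Minorization-maximization, sparse generalized eigenvalue problem, sparse PCA,
\L{}ojasiewicz inequality, convergence rate.
\end{IEEEkeywords}

\section{Introduction}

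\IEEEPARstart{F}{or} a symmetric matrix $\A$ and a positive definite matrix $\B$,
the leading generalized eigenvector of $(\A,\B)$ maximizes $\x^T\A\x$ on the
ellipsoid
\[
\cS=\{\x\in\R^n:\x^T\B\x=1\}.
\]
Principal component analysis (PCA) and canonical correlation analysis both reduce
to this computation. When $n$ is large, a vector with few nonzero entries is
easier to interpret, and so one subtracts from the objective a concave surrogate
of the number of nonzero entries.

Song, Babu and Palomar \cite{SBP} proposed the IRQM algorithm for this problem. It
smooths the surrogate on an interval $[-\eps,\eps]$, bounds it by a quadratic, and
solves an ordinary generalized eigenvalue problem at each iteration. Their main
theorem says that every limit point is stationary for a convexified form of the
smoothed problem. This leaves three questions. The first is whether the iterates
converge, and how fast. The second is what happens with the inexact eigensolver
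used in practice, which, as they point out, the theorem does not cover. The third
is what happens when $\eps$ is decreased, which gave better recovery in their
experiments.

Later work answers related questions. With $\eps$ fixed, IRQM is a
self-consistent field iteration. Bai and Lu \cite{BaiLu} and Li \cite{Li} analyze
the limit points of such iterations, and \cite{Li} also treats inexact solves;
convergence of the whole sequence is obtained there under further conditions. The
Kurdyka--\L{}ojasiewicz (KL) method \cite{ABS} gives convergence of reweighted
least squares schemes with fixed smoothing \cite{Ochs,ZSC}, of level-shifted
Hartree--Fock iterations \cite{Levitt}, and of power-type methods for sparse PCA
\cite{Solari}. Geometrically vanishing smoothing is handled in \cite{WZW} for
reweighted $\ell_1$ methods, which identify the support in finite time. Reweighted
quadratic methods lack that property; see \cite{BHWY}, which studies saddle
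avoidance for a damped unconstrained variant. On manifolds, Wang and Chen
\cite{WangChen} bound the number of smoothed gradient steps needed for approximate
stationarity.

Two lines of work are closest to our proofs. Chen, Fan and So \cite{ChenSo,CFS}
and Salek and Hayashi \cite{SH} prove convergence of Bregman and multiplicative
iterations up to the boundary, using the KL inequality in rescaled coordinates
such as square roots. We use this idea, and must in addition control a moving
smoothing parameter, changes of sign and inexact eigenvectors. The second line
concerns explicit exponents. The KL exponent on the sphere is at most $3/4$ for
quadratics \cite{Gao} and for piecewise linear-quadratic functions \cite{CPQ}.
These results are for the Euclidean metric, whereas the metric of IRQM degenerates
as $\eps\to0$. Exponents in square-root coordinates are computed in
\cite{OLPW,Ouyang} at second-order stationary points, under hypotheses such as
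strict complementarity or convexity that we do not make.

This paper answers the three questions. Theorem~\ref{thm:main} proves convergence
with inexact eigenvectors and with constant or vanishing smoothing. It needs no
eigenvalue gap, no isolated limit point and no strict complementarity.
Theorem~\ref{thm:any} removes the condition on the decay of $\eps$ for two
families of surrogates. Theorem~\ref{thm:rate} gives rates for the $\ell_1$
penalty whose exponents do not depend on the data or on the dimension, and
Proposition~\ref{prop:sharp} shows that they are optimal. The relevant
\L{}ojasiewicz exponent turns out to be $7/8$. The usual KL argument converts it
only into the rate $k^{-1/6}$, and a finer estimate is needed to reach the true
rate $k^{-1/3}$.

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:mm} describes
the inexact algorithm. Section~\ref{sec:conv} contains the convergence theorems.
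Section~\ref{sec:examples} gives worst-case examples, and
Section~\ref{sec:concl} concludes. The longer auxiliary proofs are in the
appendices.

\emph{Notation}: $\bQ$, $\R$ and $\bC$ are the rational, real and complex fields.
Matrices and vectors are in boldface, $\|\cdot\|$ is the Euclidean norm, and
$\|\x\|_{\B}^2=\x^T\B\x$. We write $|\x|$ for the entrywise absolute value, $\one$
for the all-ones vector, $\Diag(\x)$ for the diagonal matrix with diagonal $\x$,
and $\M^\dagger$ for the pseudoinverse. The relation $a\lesssim b$ means
$a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. The constant $C$ may
depend on the instance and on the run. It does not depend on the iteration index,
on the variable point, or on $\eps$ unless $\eps$ has been fixed.

\section{Problem Formulation}\label{sec:problem}

Throughout, $\A$ is symmetric, $\B$ is positive definite and $\rho>0$. The
surrogate $g$ satisfies the following assumption.

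\begin{assumption}\label{ass}
The function $g$ is even, continuous, and concave on $[0,\infty)$, with $g(0)=0$.
For $t>0$ we have $g'(t)=t^{q-1}a(t)$, where $0<q\le1$ and $a$ is positive and
real analytic on $[0,\infty)$.
\end{assumption}

This covers the three surrogates of \cite{SBP}:
\begin{enumerate}
\item $g(t)=|t|^p$ with $0<p\le1$, for which $q=p$;
\item $g(t)=\log(1+|t|/p)/\log(1+1/p)$ with $p>0$, for which $q=1$;
\item $g(t)=1-e^{-|t|/p}$ with $p>0$, for which $q=1$.
\end{enumerate}

For $\eta,\eps>0$ put
\[
w(\eta)=\frac{g'(\eta)}{2\eta},\qquad
\phi(t,\eta)=g(\eta)+w(\eta)(t^2-\eta^2),\qquad
g_\eps(t)=\phi\big(t,\max\{|t|,\eps\}\big),
\]
and let $g_0=g$. Up to an additive constant depending on $\eps$, the function
$g_\eps$ is the smoothing of \cite{SBP}. For $\eps\ge0$ we consider
\begin{equation}\label{eq:P}
\begin{array}{ll}
\underset{\x}{\mathsf{maximize}} & f_\eps(\x):=\x^T\A\x-\rho\sum_{i=1}^n g_\eps(x_i)\\
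\mathsf{subject\;to} & \x^T\B\x=1,
\end{array}
\end{equation}
which we call $\mathrm{P}(\eps)$. The unsmoothed problem is $\mathrm{P}(0)$.

Fix a number $R$ that bounds all smoothing parameters used and all entries of
points of $\cS$. The function $w$ is decreasing, and on $(0,R]$
\begin{equation}\label{eq:basic}
w(t)\asymp t^{q-2},\qquad |g''(t)|\lesssim t^{q-2},\qquad
t\lesssim g(t),\qquad 2t^2w(t)\le g(t).
\end{equation}

Given $\x\in\cS$ and $\eps\in[0,R]$, let $\bet=\bet(\x,\eps)$ have entries
$\eta_i=\max\{|x_i|,\eps\}$. Let $T=\{i:\eta_i>0\}$, and let $w_i=w(\eta_i)$ for
$i\in T$. Define the multiplier, the residual and the scaled residual norm by
\[
\lambda=\lambda(\x,\eps)=\x^T\A\x-\rho\sum_{i\in T}w_ix_i^2,\qquad
r_i=\big((\A-\lambda\B)\x\big)_i-\rho w_ix_i,\qquad
s(\x,\eps)=\Big(\sum_{i\in T}\frac{r_i^2}{w_i}\Big)^{1/2}.
\]
By \eqref{eq:basic}, both $w_ix_i^2$ and $1/w_i$ tend to zero with $\eta_i$. Hence
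$\lambda$ and $s$ are continuous, and so bounded, on $\cS\times[0,R]$. If $r_i'$
is the residual formed with another multiplier $\lambda'$, then
$\lambda-\lambda'=\sum_{i\in T}x_ir_i'$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:anylambda}
s(\x,\eps)^2\lesssim\sum_{i\in T}(r_i')^2/w_i .
\end{equation}

We call $\x$ \emph{critical} for $\mathrm{P}(\eps)$ if $s(\x,\eps)=0$. We call it
\emph{stationary} if it is critical and, in case $\eps=0$, also
\begin{equation}\label{eq:kkt}
\big|\big((\A-\lambda\B)\x\big)_i\big|\le\tfrac{\rho}{2}\,g'(0+)
\quad\text{whenever }x_i=0 .
\end{equation}
These are the usual first-order necessary conditions for \eqref{eq:P}. If $q<1$,
then $g'(0+)=\infty$ and \eqref{eq:kkt} always holds.

\section{Sparse Generalized Eigenvalue Problem via an Inexact MM Scheme}
\label{sec:mm}

\subsection{Quadratic Minorization Function}

The minorization-maximization (MM) step rests on the half-quadratic bound
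$g_\eps(t)\le\phi(t,\eta)$ for $\eta\ge\eps$ \cite{GR,SBP}. We need its slack,
with a constant that does not depend on $\eps$.

\begin{lem}\label{lem:gap}
If $0<\eps\le\eta\le R$ and $|t|\le R$, then
\[
\phi(t,\eta)-g_\eps(t)\ge\tfrac12w(R)\big(\eta-\max\{|t|,\eps\}\big)^2 .
\]
Moreover, $g_\eps(t)$ is nondecreasing in $\eps$, and
$0\le g_\eps(t)-g(t)\le g(\eps)$.
\end{lem}
\begin{IEEEproof}
We have $\partial_\xi\phi(t,\xi)=-w'(\xi)(\xi^2-t^2)$, and concavity gives
$-w'(\xi)\ge w(\xi)/\xi\ge w(R)/\xi$ on $(0,R]$. So $\partial_\xi\phi$ has the
sign of $\xi-|t|$ and modulus at least $w(R)\,|\xi-|t||$. Integrate from
$\eta'=\max\{|t|,\eps\}$ to $\eta$, noting that $\eta<\eta'$ forces $\eta'=|t|$.
This proves the first claim. The others follow from the sign of
$\partial_\xi\phi$ and from $0\le\phi(t,\eps)\le g(\eps)$ for $|t|\le\eps$.
\end{IEEEproof}

\subsection{Inexact Iteratively Reweighted Quadratic Minorization}

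A \emph{schedule} is a nonincreasing sequence of positive numbers $\eps_k$. Its
limit is denoted by $\eps_\infty$. For iterates $\x^{(k)}$ we write $\bet^{(k)}$,
$\lambda_k$ and $s_k$ for the values of $\bet$, $\lambda$ and $s$ at
$(\x^{(k)},\eps_k)$, and $\W_k$ for the diagonal matrix with entries
$w(\eta_i^{(k)})$.

\begin{algorithm}[tbh]
\caption{Inexact IRQM with a smoothing schedule.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\A$, $\B$, $\rho$, a schedule $\{\eps_k\}$, a shift $\tau\ge0$,
and $\x^{(0)}\in\cS$
\FOR{$k=0,1,2,\ldots$}
\STATE $\A_k=\A-\rho\W_k+\tau\B\x^{(k)}\x^{(k)T}\B$
\STATE Compute an approximate leading generalized eigenvector
$\x^{(k+1)}\in\cS$ of $(\A_k,\B)$.
\STATE Choose its sign so that $\x^{(k+1)T}\B\x^{(k)}\ge0$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

With $\tau=0$ and a constant schedule, Algorithm~\ref{alg} is the method of
\cite{SBP}. The optional term with $\tau>0$ is the level shift of \cite{SaHi}. We
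call a run \emph{exact} if every $\x^{(k+1)}$ is a leading generalized
eigenvector. We call it \emph{admissible} if, for some $\sigma>0$ and all $k$,
\begin{equation}\label{eq:adm}
G_k:=\x^{(k+1)T}\A_k\x^{(k+1)}-\x^{(k)T}\A_k\x^{(k)}\ge\sigma s_k^2 .
\end{equation}

\begin{prop}\label{prop:solvers}
For every schedule, each of the following gives an admissible run:
\begin{itemize}
\item exact eigenvectors, with ties broken arbitrarily;
\item one or more steps, started at $\x^{(k)}$, of the preconditioned steepest
ascent method \cite[Algorithm~2]{SBP}, with the preconditioner specified there;
\item the closed-form update \cite[Algorithm~3]{SBP}, when $\A\succeq\mathbf0$,
$\B$ is diagonal and $\tau=0$.
\end{itemize}
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:solvers}.
\end{IEEEproof}

\section{Convergence Analysis}\label{sec:conv}

\subsection{Convergence of the Iterates}

Without an eigenvalue gap, a small gain $G_k$ does not force a small step. The
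slack in Lemma~\ref{lem:gap} does, however, control the change in $\bet^{(k)}$.

\begin{lem}\label{lem:ascent}
For any schedule and any admissible run, $f_{\eps_k}(\x^{(k)})$ is nondecreasing
and has a finite limit $f^\star$. Put
\[
e_k=g(\eps_k)-g(\eps_\infty),\qquad
H_k=f^\star-f_{\eps_k}(\x^{(k)})+e_k,\qquad \Delta_k=H_k-H_{k+1}.
\]
Then $H_k\downarrow0$ and
\begin{equation}\label{eq:ascent}
G_k+s_k^2+\|\bet^{(k+1)}-\bet^{(k)}\|^2+\tau\|\x^{(k+1)}-\x^{(k)}\|^2
\lesssim\Delta_k .
\end{equation}
Every limit point of $\{\x^{(k)}\}$ is critical for $\mathrm{P}(\eps_\infty)$ and
has objective value $f^\star$.
\end{lem}
\begin{IEEEproof}
Let $c=\x^{(k+1)T}\B\x^{(k)}\in[0,1]$ and $\bet'=\bet(\x^{(k+1)},\eps_k)$. By
Lemma~\ref{lem:gap},
\[
f_{\eps_{k+1}}(\x^{(k+1)})\ge f_{\eps_k}(\x^{(k+1)})\ge
f_{\eps_k}(\x^{(k)})+G_k+\tau(1-c^2)
+\tfrac{\rho}{2}w(R)\|\bet'-\bet^{(k)}\|^2 .
\]
Here $1-c^2\ge1-c=\frac12\|\x^{(k+1)}-\x^{(k)}\|_{\B}^2$. Also
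$\|\bet^{(k+1)}-\bet'\|^2\le n(\eps_k-\eps_{k+1})^2\lesssim e_k-e_{k+1}$, because
$g'\ge g'(R)>0$ on $(0,R]$. Together with \eqref{eq:adm}, this gives
\eqref{eq:ascent}. The remaining claims follow because $f_\eps(\x)$ and
$s(\x,\eps)$ are continuous on the compact set $\cS\times[0,R]$.
\end{IEEEproof}

Next we bound the objective gap by the scaled residual. The first result is for
one value of $\eps$. The second transfers the case $\eps=0$ to all small $\eps$.

\begin{prop}\label{prop:loj}
Fix $\eps\in[0,R]$ and $f^\star\in\R$. There is $\theta\in(\frac12,1)$ such that
$|f_\eps(\x)-f^\star|\lesssim s(\x,\eps)^{1/\theta}$ for all $\x\in\cS$ at which
the left side is small enough.
\end{prop}

\begin{lem}\label{lem:trunc}
For all small $\eps>0$ and all $\x\in\cS$ there is $\tilde\x\in\cS$ with
\[
\|\tilde\x-\x\|\lesssim\eps,\qquad
s(\tilde\x,0)\lesssim s(\x,\eps)+\eps,\qquad
|f_0(\tilde\x)-f_\eps(\x)|\lesssim g(\eps).
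\]
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:loj} for both results.
\end{IEEEproof}

The error $g(\eps)$ is absorbed by the following lemma on sequences.

\begin{lem}\label{lem:seq}
If $\theta\in(\frac12,1)$ and $H_k\le C(\Delta_k^{1/(2\theta)}+e_k)$ for all large
$k$, then $H_{2k}\lesssim k^{-1/(2\theta-1)}+e_k$.
\end{lem}
\begin{IEEEproof}
Let $k$ be large and $H_{2k}>0$. If $H_j\le2Ce_j$ for some $j\in[k,2k)$, then
$H_{2k}\le2Ce_k$ by monotonicity. Otherwise $\Delta_j\ge(H_j/2C)^{2\theta}$ for
all these $j$, and convexity gives
\[
H_{j+1}^{1-2\theta}-H_j^{1-2\theta}\ge(2\theta-1)H_j^{-2\theta}\Delta_j\gtrsim1 .
\]
Summing over $j$ yields $H_{2k}^{1-2\theta}\gtrsim k$.
\end{IEEEproof}

We can now prove the main result.

\begin{thm}\label{thm:main}
Let $\{\x^{(k)}\}$ be an admissible run of Algorithm~\ref{alg} from any starting
point. Suppose that the schedule is constant, or that
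\begin{equation}\label{eq:sched}
\sum_{k\ge1}\sqrt{g(\eps_k)/k}<\infty .
\end{equation}
\begin{enumerate}
\item[(a)] We have $\sum_ks_k<\infty$, and $\{\bet^{(k)}\}$ has finite length,
that is, $\sum_k\|\bet^{(k+1)}-\bet^{(k)}\|<\infty$. Under \eqref{eq:sched},
$\{|\x^{(k)}|\}$ has finite length. If $\tau>0$, then $\{\x^{(k)}\}$ has finite
length.
\item[(b)] If $\tau>0$, then $\{\x^{(k)}\}$ converges for every $\A$. If $\tau=0$,
it converges for every $\A$ outside a Lebesgue null set that depends only on $\B$,
$\rho$, $g$ and $\eps_\infty$.
\item[(c)] If $\x^{(k)}\to\xs$, then $\xs$ is stationary for
$\mathrm{P}(\eps_\infty)$ in each of these cases: $\eps_\infty>0$; $q<1$; the run
is exact; $\sum_k\sqrt{\eps_k}=\infty$.
\end{enumerate}
In particular, let $\eps_k=\eps_0(k+1)^{-2/q}$ and $\tau>0$. Then on every
instance, every admissible run converges to a stationary point of the unsmoothed
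problem $\mathrm{P}(0)$.
\end{thm}
\begin{IEEEproof}
(a) We claim that $H_k\lesssim s_k^{1/\theta}+e_k$ for large $k$. For a constant
schedule this is Proposition~\ref{prop:loj}. Under \eqref{eq:sched} we have
$\eps_\infty=0$ and $e_k=g(\eps_k)$. Let $\tilde\x^{(k)}$ be given by
Lemma~\ref{lem:trunc}. Then $f_0(\tilde\x^{(k)})\to f^\star$, and
Proposition~\ref{prop:loj} with $\eps=0$ gives
\[
H_k\lesssim|f_0(\tilde\x^{(k)})-f^\star|+e_k
\lesssim(s_k+\eps_k)^{1/\theta}+e_k\lesssim s_k^{1/\theta}+e_k .
\]
By \eqref{eq:ascent} and Lemma~\ref{lem:seq}, $H_{2k}\lesssim k^{-\beta}+e_k$ with
$\beta=1/(2\theta-1)>1$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:block}
\sum_{j=2k}^{4k-1}\sqrt{\Delta_j}\le\sqrt{2kH_{2k}}
\lesssim k^{(1-\beta)/2}+\sqrt{ke_k}.
\end{equation}
By Cauchy condensation, \eqref{eq:sched} is equivalent to
$\sum_l(2^lg(\eps_{2^l}))^{1/2}<\infty$. Summing \eqref{eq:block} over $k=2^l$
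therefore gives $\sum_j\sqrt{\Delta_j}<\infty$. The claims on $s_k$, $\bet^{(k)}$
and $\x^{(k)}$ now follow from \eqref{eq:ascent}. Under \eqref{eq:sched} we also
have $\sum_l2^lg(\eps_{2^l})<\infty$, hence $\sum_k\eps_k<\infty$. Since
$\|\bet^{(k)}-|\x^{(k)}|\|\le\sqrt n\,\eps_k$, the sequence $\{|\x^{(k)}|\}$ has
finite length.

(b) Only $\tau=0$ remains. Let $\bet^\star=\lim\bet^{(k)}$ and
$T=\{i:\eta_i^\star>0\}$, and let $\W$ be the diagonal matrix of the weights
$w(\eta_i^\star)$, $i\in T$. Every limit point $\x$ satisfies
$\bet(\x,\eps_\infty)=\bet^\star$ and is critical. So it is supported in $T$, and
$\x_T$ is a generalized eigenvector of $(\A_{TT}-\rho\W,\B_{TT})$. Its eigenvalue
is
\[
\lambda=f^\star+\rho\sum_{i\in T}\phi(0,\eta_i^\star),
\]
which is the same for all limit points. If $\lambda$ is simple, the limit points
lie in a set $\{\xs,-\xs\}$. The sign rule in Algorithm~\ref{alg} forbids a step
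from near one of these points to near the other, so the sequence converges.

If $\lambda$ is not simple, then $m=|T|\ge2$ and
$\A_{TT}=\N+\rho\W+\lambda\B_{TT}$, where the symmetric matrix $\N$ vanishes on a
plane $E$ containing $\x_T$. The tuples $(\x_T,E,\lambda,\N)$ form a manifold of
dimension
\[
(m-1)+(m-2)+1+\tfrac12(m-1)(m-2)=\tfrac12m(m+1)-1 .
\]
When $\eps_\infty=0$, we let $\x_T$ range only over vectors with no zero entry. In
either case $\W$ is a locally Lipschitz function of $\x_T$. Thus $\A_{TT}$ lies in
a locally Lipschitz image of this manifold, which is a null set of symmetric
matrices. Take the union over the finitely many sets $T$.

(c) The point $\xs$ is critical, which settles the first two cases. Let
$\eps_\infty=0$ and $q=1$, and put $\bb=(\A-\lambda(\xs,0)\B)\xs$. Suppose that
$x_i^\star=0$ and $|b_i|>\rho g'(0+)/2$ for some $i$.

Since $|w(\eta_i^{(k)})x_i^{(k)}|\le g'(0+)/2$, the $i$th residual stays away from
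zero for large $k$. Hence
\begin{equation}\label{eq:viol}
s_k^2\gtrsim1/w(\eta_i^{(k)})\gtrsim\eps_k .
\end{equation}
By (a), this is impossible if $\sum_k\sqrt{\eps_k}=\infty$.

If the run is exact, then $\A_k\x^{(k+1)}=(\lambda_k+\tau+G_k)\B\x^{(k+1)}$. Since
$G_k\to0$, it follows that $\rho\W_k\x^{(k+1)}\to\bb$. Therefore
\[
\frac{\eta_i^{(k+1)}}{\eta_i^{(k)}}\ge\frac{|x_i^{(k+1)}|}{\eta_i^{(k)}}
\longrightarrow\frac{2|b_i|}{\rho g'(0+)}>1 ,
\]
which contradicts $0<\eta_i^{(k)}\to0$.
\end{IEEEproof}

Condition \eqref{eq:sched} allows arbitrarily fast decay, and it also allows
$g(\eps_k)\asymp1/(k\log^3k)$. The stronger condition
$\sum_k\sqrt{g(\eps_k)}<\infty$ would not serve for inexact solves: for $q=1$ it
excludes every schedule in the last case of (c). Note also that \eqref{eq:block}
gives $\|\bet^{(k)}-\bet^\star\|=O(k^{-\delta})$ for some $\delta>0$ whenever
$e_k=O(k^{-\alpha})$ with $\alpha>1$.

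\subsection{Arbitrary Decreasing Schemes of the Smoothing Parameter}

The role of \eqref{eq:sched} is to prevent drift along a continuum of critical
points. For two families of surrogates no such continuum exists, however
degenerate the matrices are.

\begin{prop}\label{prop:finite}
Let $g(t)=1-e^{-|t|/p}$ with $p>0$, or let $g(t)=|t|^p$ with $p\in(0,1)$
transcendental. Then for all $\A$, $\B$ and $\rho$, the problem $\mathrm{P}(0)$
has finitely many critical points.
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:finite}.
\end{IEEEproof}

\begin{thm}\label{thm:any}
Let $g$ be as in Proposition~\ref{prop:finite}. For every schedule with
$\eps_k\to0$ and every admissible run, $\{|\x^{(k)}|\}$ converges. Parts (b) and
(c) of Theorem~\ref{thm:main} hold, with the last case of (c) replaced by
$\sum_k\eps_k=\infty$.
\end{thm}
\begin{IEEEproof}
A bounded sequence with finitely many limit points converges if its steps tend to
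zero. By Lemma~\ref{lem:ascent} and Proposition~\ref{prop:finite}, this applies to
$\{\bet^{(k)}\}$, and to $\{\x^{(k)}\}$ if $\tau>0$. The proof of (b) for
$\tau=0$ used only Lemma~\ref{lem:ascent} and the convergence of
$\{\bet^{(k)}\}$. The proof of (c) is unchanged, except that \eqref{eq:viol} now
contradicts $\sum_ks_k^2<\infty$, which follows from \eqref{eq:ascent}.
\end{IEEEproof}

\subsection{Rates for the $\ell_1$ Penalty}

Let $g(t)=|t|$. The rates come from a dichotomy near a critical point: either the
scaled residual is large compared with the objective gap, or the distance to the
critical point is already small compared with that gap.

\begin{prop}\label{prop:dich}
Let $g(t)=|t|$, fix $\eps\in[0,R]$, and let $\xs$ be critical for
$\mathrm{P}(\eps)$. For $\x\in\cS$ near $\xs$, put $h=|f_\eps(\x)-f_\eps(\xs)|$
and $s=s(\x,\eps)$. If $\eps>0$, then $h\lesssim s^{4/3}$. If $\eps=0$, then
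$h\lesssim s^{8/7}$, and every such $\x$ satisfies
\begin{equation}\label{eq:dich}
h\lesssim s^{4/3}\qquad\text{or}\qquad\|\x-\xs\|^4\lesssim h .
\end{equation}
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:dich}.
\end{IEEEproof}

The case $\eps>0$ is the known exponent $3/4$ \cite{Gao,CPQ}. The new part is the
case $\eps=0$.

\begin{thm}\label{thm:rate}
Let $g(t)=|t|$. Consider any $\A$, $\B$, $\rho$ and $\tau\ge0$, and any admissible
run.
\begin{enumerate}
\item[(a)] If $\eps_k=O(k^{-5/3})$, then, with $\bet^\star=\lim\bet^{(k)}$,
\[
|f_0(\x^{(k)})-f^\star|=O(k^{-4/3}),\qquad
\big\||\x^{(k)}|-\bet^\star\big\|=O(k^{-1/3}).
\]
Whenever $\x^{(k)}\to\xs$, in particular if $\tau>0$, we have
$\|\x^{(k)}-\xs\|=O(k^{-1/3})$.
\item[(b)] If $\eps_k=\eps$ is constant, then
$f^\star-f_\eps(\x^{(k)})=O(k^{-2})$ and
$\|\bet^{(k)}-\bet^\star\|=O(k^{-1/2})$. If $\tau>0$, then also
$\|\x^{(k)}-\xs\|=O(k^{-1/2})$.
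\end{enumerate}
\end{thm}
\begin{IEEEproof}
(a) Condition \eqref{eq:sched} holds, so every limit point satisfies
$|\x|=\bet^\star$. Thus there are finitely many limit points, each critical with
value $f^\star$. For large $k$, the point $\tilde\x^{(k)}$ of
Lemma~\ref{lem:trunc} is close to one of them. With
$h_k=|f_0(\tilde\x^{(k)})-f^\star|$ we have
\[
\eps_k\le H_k,\qquad h_k\lesssim H_k\lesssim h_k+\eps_k,\qquad
s(\tilde\x^{(k)},0)\lesssim\sqrt{\Delta_k}+\eps_k .
\]
Proposition~\ref{prop:dich} gives $H_k\lesssim\Delta_k^{4/7}+\eps_k$. By
Lemma~\ref{lem:seq} with $\theta=7/8$, we get $H_k=O(k^{-4/3})$. This proves the
first bound, since $|f_0-f_{\eps_k}|\le\rho n\eps_k$.

By \eqref{eq:dich}, every large index $j$ is of at least one of three types:
\[
\text{(i) }H_j\lesssim\Delta_j^{2/3},\qquad
\text{(ii) }H_j\lesssim\eps_j,\qquad
\text{(iii) }\|\bet^{(j)}-\bet^\star\|\lesssim H_j^{1/4}.
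\]
For type (i), we have
$\sqrt{\Delta_j}\lesssim\Delta_jH_j^{-3/4}\le4(H_j^{1/4}-H_{j+1}^{1/4})$. So the
sum of $\sqrt{\Delta_j}$ over all $j\ge k$ of this type is
$O(H_k^{1/4})=O(k^{-1/3})$.

Now consider the indices of type (ii) in a block $[m,2m)$. The sum of their
$\Delta_j$ is at most the value of $H$ at the first of them, which is $O(\eps_m)$.
Hence the sum of their $\sqrt{\Delta_j}$ is $O(\sqrt{m\eps_m})=O(m^{-1/3})$.
Summing over $m=k,2k,4k,\ldots$ again gives $O(k^{-1/3})$.

Let $l\ge k$ be the first index of type (iii). If there is none, put $l=\infty$
and $\bet^{(l)}=\bet^\star$. Then
\[
\|\bet^{(k)}-\bet^\star\|\lesssim\sum_{k\le j<l}\sqrt{\Delta_j}
+\|\bet^{(l)}-\bet^\star\|\lesssim k^{-1/3}+H_k^{1/4}\lesssim k^{-1/3},
\]
which gives the second bound. If $\x^{(k)}\to\xs$, then
$\|\x^{(k)}-\xs\|=\||\x^{(k)}|-|\xs|\|$ for large $k$.

(b) Cover the compact set of limit points by finitely many of the neighborhoods in
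Proposition~\ref{prop:dich}. This gives $H_k\lesssim\Delta_k^{2/3}$ for large $k$.
Now apply Lemma~\ref{lem:seq} and \eqref{eq:block} with $\theta=3/4$, $\beta=2$
and $e_k=0$, and use \eqref{eq:ascent}.
\end{IEEEproof}

\section{Worst-Case Examples}\label{sec:examples}

\subsection{Changes of Sign}

The exceptional set in Theorem~\ref{thm:main}(b) cannot be dropped when $\tau=0$.

\begin{example}
Let $n=2$, $\A=\B=\I$, $\tau=0$ and $\x^{(k)}=(1,(-1)^k)^T/\sqrt2$. Every $\A_k$
is a multiple of $\I$, so this is an exact run for any surrogate and any schedule.
Its magnitudes are constant, but it does not converge, even up to an overall sign.
\end{example}

\subsection{Sparse Principal Component Analysis $(\B=\I_n)$}

All four exponents in Theorem~\ref{thm:rate} are attained without a shift and with
exact eigenvectors. Let $n=3$, $\B=\I$, $\rho=2$ and $g(t)=|t|$. For a nonnegative
unit vector $\xs$ put
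\begin{equation}\label{eq:instance}
\alpha=\one^T\xs,\qquad
\A=\frac{(\one+\xs)(\one+\xs)^T}{1+\alpha}-\xs\xsT .
\end{equation}
Adding $\I$ to $\A$ makes it a covariance matrix and does not change the iterates.

\begin{prop}\label{prop:sharp}
Consider the instance \eqref{eq:instance} with $\tau=0$.
\begin{itemize}
\item If $\xs=(4,3,0)^T/5$, there are $\eps_0>0$ and an exact run with
$\eps_k=\eps_0(k+1)^{-2}$ such that $\|\x^{(k)}-\xs\|\asymp k^{-1/3}$ and
$f^\star-f_0(\x^{(k)})\asymp k^{-4/3}$.
\item If $\xs=(2,2,1)^T/3$ and $0<\eps<1/3$, there is an exact run with
$\eps_k=\eps$ such that $\|\x^{(k)}-\xs\|\asymp k^{-1/2}$ and
$f^\star-f_\eps(\x^{(k)})\asymp k^{-2}$.
\end{itemize}
In both runs $\bet^{(k)}=\x^{(k)}$ for all $k$.
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:sharp}.
\end{IEEEproof}

These runs start on a particular curve, and their limits are stationary points
that are not local maximizers. They determine the worst case over starting points,
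and make no claim about a random start.

\section{Conclusions}\label{sec:concl}

We have strengthened the limit point guarantee for IRQM to convergence of the
iterates. The result covers the inexact eigensolver used in practice, and with
vanishing smoothing it yields a stationary point of the unsmoothed problem. For
the $\ell_1$ penalty, the worst-case rate of the iterates is $k^{-1/2}$ with
constant smoothing and $k^{-1/3}$ with smoothing of order $k^{-2}$. The constants
in these rates depend on the instance and the run. For the exponential surrogate
and for transcendental powers, the smoothing may vanish at any speed. We do not
know whether \eqref{eq:sched} can be dropped for the remaining surrogates.

\appendices

\section{Proof of Proposition~\ref{prop:solvers}}\label{app:solvers}
\begin{IEEEproof}
Write $\x=\x^{(k)}$, $\W=\W_k$, $s=s_k$ and $\N=\A_k-(\lambda_k+\tau)\B$. Then
$\N\x$ is the residual $\br$, and $\x^T\N\x=0$. Since $\W\succeq w(R)\I$ and
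$\lambda_k$ is bounded, we have $\N\succeq-C\W$.

The preconditioner $\bP$ of \cite{SBP} is diagonal. Its entries are
$(\rho w_i+|A_{ii}|)^{-1}$ if
$\rho\|\mathbf w\|>100\,\|\mathrm{diag}(\A)\|$, and otherwise $\bP=\I$. In the
first case use $w_i\ge w(R)$, and in the second case note that the weights are
also bounded above. In both cases
$c_1\W^{-1}\preceq\bP\preceq c_2\W^{-1}$, with $c_1,c_2>0$ independent of $k$.

The direction $\bd=\bP\br$ thus satisfies $\bd^T\br\ge c_1s^2$,
$\bd^T\W\bd\le c_2^2s^2$ and $\|\bd\|\lesssim s\lesssim1$. For all $t>0$ below a
threshold independent of $k$, we get $\frac12\le\|\x+t\bd\|_{\B}\le2$ and
\[
(\x+t\bd)^T\N(\x+t\bd)\ge2c_1ts^2-Cc_2^2t^2s^2\ge c_1ts^2 .
\]
Hence $\x_t=(\x+t\bd)/\|\x+t\bd\|_{\B}$ satisfies
\[
\x_t^T\A_k\x_t-\x^T\A_k\x\ge c_1ts^2/4,\qquad\|\x_t-\x\|\lesssim ts .
\]
A leading eigenvector gains at least as much as $\x_t$. So does the first steepest
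ascent step, which maximizes the Rayleigh quotient along $\bd$, and later steps do
not decrease the quotient. The closed-form update maximizes
$\bz^T\A_k\bz-(\bz-\x)^T\A(\bz-\x)$ over $\bz\in\cS$. Since $\A\succeq\mathbf0$,
comparison with $\bz=\x_t$ gives $G_k\ge c_1ts^2/4-C't^2s^2$, and we fix $t$ small.
\end{IEEEproof}

\section{Proofs of Proposition~\ref{prop:loj} and Lemma~\ref{lem:trunc}}
\label{app:loj}

We use Kurdyka's gradient inequality \cite{Kurdyka} in the structure generated by
the restricted analytic functions and the real powers. This structure is o-minimal
and polynomially bounded \cite{Miller}, so the inequality takes the following
form. Let $F$ be $C^1$ and definable on a neighborhood of a compact set, and let
$c\in\R$. Then there is $\theta\in(\frac12,1)$ with
$|F-c|^\theta\lesssim\|\nabla F\|$ at all points of that set where $|F-c|$ is
small enough. The surrogate $g$ is definable on $[-R,R]$, because
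$g(t)/t^q=\int_0^1\xi^{q-1}a(\xi t)\,d\xi$ is analytic on $[0,R]$.

\begin{IEEEproof}[Proof of Proposition~\ref{prop:loj}]
If $\eps>0$, apply the inequality to $F(\x)=f_\eps(\x/\|\x\|_{\B})$. On $\cS$ its
gradient is $2\br$, and $\|\br\|\asymp s(\x,\eps)$.

If $\eps=0$, let $\mathbf X(\bu)$ have entries $\sgn(u_i)|u_i|^{2/q}$. This map is
$C^1$ and is a homeomorphism of $\R^n$. For $\bu\ne\mathbf0$ put
$L=\|\mathbf X(\bu)\|_{\B}$ and
\begin{equation}\label{eq:F}
F(\bu)=f_0\big(\mathbf X(\bu)/L\big)
=L^{-2}\,\mathbf X(\bu)^T\A\mathbf X(\bu)-\rho\sum_i\psi(u_iL^{-q/2}),
\end{equation}
where $\psi(u)=g(|u|^{2/q})$. Since $\psi'(u)=\frac2q\,u\,a(|u|^{2/q})$, the
function $F$ is $C^1$, and it is definable. Let $\x=\mathbf X(\bu)\in\cS$. Then
$\partial_iF(\bu)=0$ if $x_i=0$, and
$\partial_iF(\bu)=\frac4q|x_i|^{1-q/2}r_i$ otherwise. By \eqref{eq:basic},
\begin{equation}\label{eq:gradF}
\|\nabla F(\bu)\|\asymp s(\x,0).
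\end{equation}
Apply the gradient inequality on the compact set $\mathbf X^{-1}(\cS)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:trunc}]
Let $J=\{i:|x_i|>\eps\}$. Put $\tilde x_i=\beta x_i$ on $J$ and $\tilde x_i=0$
elsewhere, with $\beta>0$ chosen so that $\tilde\x\in\cS$. For small $\eps$ we
have $|\beta-1|\lesssim\eps$ and $\|\tilde\x-\x\|\lesssim\eps$.

Form the residual of $(\tilde\x,0)$ with the multiplier $\lambda(\x,\eps)$. For
$i\in J$ it differs from the residual $r_i$ of $(\x,\eps)$ by at most
\[
C\eps+\tfrac\rho2\big|g'(\beta|x_i|)-g'(|x_i|)\big|
\lesssim\eps|x_i|^{q-1}\lesssim\eps\sqrt{w_i}.
\]
Since $w(|\tilde x_i|)\asymp w_i$ on $J$, the bound on $s(\tilde\x,0)$ follows
from \eqref{eq:anylambda}.

Finally, the quadratic term of the objective changes by $O(\eps)$. So does each
penalty term with $i\in J$, because $tg'(t)$ is bounded. Each other penalty term
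changes by at most $g(\eps)$, and $\eps\lesssim g(\eps)$.
\end{IEEEproof}

\section{Proof of Proposition~\ref{prop:finite}}\label{app:finite}

We use a theorem of Ax \cite{Ax}. Let $y_1,\ldots,y_d$, $d\ge1$, be analytic
functions on an interval that are $\bQ$-linearly independent modulo constants.
Then the field $\bC(y_1,\ldots,y_d,e^{y_1},\ldots,e^{y_d})$ has transcendence
degree at least $d+1$ over $\bC$. Combining it with a dimension count for a
transcendental exponent is an idea from \cite{BKW}.

\begin{IEEEproof}
Suppose that there are infinitely many critical points. Then infinitely many share
a sign pattern. After deleting zero coordinates and conjugating $\A$ and $\B$ by a
sign matrix, we may assume that they are positive. The set of positive critical
points is definable in the real exponential field with restricted analytic
functions, which has analytic cell decomposition \cite{DM}. So this set contains a
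nonconstant analytic arc $\x(\cdot)$. Along the arc $\lambda$ is analytic, and
\begin{equation}\label{eq:arc}
g'(x_i)=\tfrac2\rho\big((\A-\lambda\B)\x\big)_i\in\bC(\x,\lambda)
\quad\text{for all }i .
\end{equation}

1) $g(t)=1-e^{-|t|/p}$. Let $d$ and $d'$ be the dimensions of the $\bQ$-span and
the $\R$-span of the functions $x_i$ modulo constants. Then $d\ge d'\ge1$. The arc
lies in an affine subspace of dimension $d'$. On that subspace $\x^T\B\x=1$ is a
nontrivial polynomial equation, because $\B$ is positive definite. Hence
$\bC(\x)$ has transcendence degree at most $d'-1$, and $\bC(\x,\lambda)$ has
transcendence degree at most $d$. By \eqref{eq:arc}, the latter field contains all
the functions $-x_i/p$ and their exponentials. This contradicts Ax's theorem.

2) $g(t)=|t|^p$. The objective $f_0$ is constant along an arc of critical points.
Therefore $\lambda=(1-\frac p2)\x^T\A\x+\frac p2f_0$ belongs to $\bC(\x)$, and
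\eqref{eq:arc} gives $x_i^p\in\bC(\x)$.

Let $V$ be the $\bQ$-span of the functions $\log x_i$ modulo constants. Let $d$ be
its dimension and $d'$ the dimension of its $\R$-span. Put
$V_j=V+pV+\cdots+p^jV$. Since $p$ is transcendental,
$\dim_{\bQ}V_j\ge(j+1)d'$. Multiplication by $p$ maps $V_j/V_{j-1}$ onto
$V_{j+1}/V_j$, so $\dim_{\bQ}V_j\le d+j(\dim_{\bQ}V_1-d)$. Letting $j\to\infty$
gives $\dim_{\bQ}V_1\ge d+d'$.

Apply Ax's theorem to a basis of $V_1$ chosen among the functions $\log x_i$ and
$p\log x_i$. It shows that the field generated by all $\log x_i$ and all $x_i$ has
transcendence degree at least $d+d'+1$. But the $\log x_i$ are affine combinations
of $d'$ of them, and the $x_i$ are algebraic over the field generated by $d$ of
them. So this degree is at most $d+d'$, a contradiction.
\end{IEEEproof}

\section{Proof of Proposition~\ref{prop:dich}}\label{app:dich}

We use the Bochnak--\L{}ojasiewicz inequality \cite{BL}: if $F$ is real analytic
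near $\bu^\star$, then in a neighborhood of $\bu^\star$
\begin{equation}\label{eq:BL}
|F(\bu)-F(\bu^\star)|\lesssim\|\bu-\bu^\star\|\,\|\nabla F(\bu)\| .
\end{equation}
We first treat a single quadratic.

\begin{lem}\label{lem:quad}
Let $Q$ be a polynomial of degree at most two, and let
$\gamma(\x)=\min_\lambda\|\frac12\nabla Q(\x)-\lambda\B\x\|$. Suppose that
$\xs\in\cS$ and $\gamma(\xs)=0$, and put $h=|Q(\x)-Q(\xs)|$. Then every
$\x\in\cS$ near $\xs$ satisfies $h\lesssim\gamma(\x)^2$ or
$\|\x-\xs\|^4\lesssim h$.
\end{lem}
\begin{IEEEproof}
Let $\lambda^\star$ and $\lambda^\star+\mu$ be the minimizing multipliers at $\xs$
and at $\x$, so that $\mu\to0$ as $\x\to\xs$. Put
$\M=\frac12\nabla^2Q-\lambda^\star\B$, $\bv=\x-\xs$ and $\gamma=\gamma(\x)$. Then
\[
\M\bv=\mu\B\x+\be\ \text{ with }\|\be\|=\gamma,\qquad
Q(\x)-Q(\xs)=\bv^T\M\bv,\qquad \xsT\B\bv=-\tfrac12\|\bv\|_{\B}^2 .
\]
Since $\bv^T\M\bv=(\M\bv)^T\M^\dagger(\M\bv)$, we have $h\lesssim\mu^2+\gamma^2$.
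Fix a small $\delta>0$. If $\gamma\ge\delta|\mu|$ or $h\le\gamma^2$, the first
alternative holds. So assume that $\gamma<\delta|\mu|$ and $\gamma^2<h$.

Then $\B\x$ is within $\delta$ of the range of $\M$. If $\delta$ and the
neighborhood are small enough, this can happen only when $\B\xs$ lies in that
range. Put $\bz=\M^\dagger\B\xs$, $\kappa=\bz^T\B\xs$ and
$\bd=\M\bv-\mu\B\xs=\mu\B\bv+\be$. Using $\M\bz=\B\xs$, we get
\begin{align}
\bz^T\bd&=-\tfrac12\|\bv\|_{\B}^2-\mu\kappa,\label{eq:q1}\\
\bv^T\M\bv&=\mu^2\kappa+2\mu\,\bz^T\bd+\bd^T\M^\dagger\bd.\label{eq:q2}
\end{align}

1) $\kappa\ne0$. We have $\|\bd\|\le(\|\B\bv\|+\delta)|\mu|$. For small $\delta$
and $\bv$, \eqref{eq:q2} gives $h\gtrsim\mu^2$, and \eqref{eq:q1} gives
$\|\bv\|^2\lesssim|\mu|$. Thus $\|\bv\|^4\lesssim h$.

2) $\kappa=0$. Substituting \eqref{eq:q1} into \eqref{eq:q2} gives
$|\mu|\|\bv\|^2\lesssim h+\mu^2\|\bv\|^2+\gamma^2$. Since $\mu$ is small and
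$\gamma^2<h$, it follows that $|\mu|\|\bv\|^2\lesssim h$. Now \eqref{eq:q1} gives
$\|\bv\|^4\lesssim\|\bd\|^2\lesssim\mu^2\|\bv\|^2+\gamma^2\lesssim h$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:dich}]
Let $\eps>0$. The hyperplanes $x_i=\pm\eps$ cut $\R^n$ into finitely many closed
boxes. On each box, $f_\eps$ and its gradient agree with a quadratic $Q$ and its
gradient. Every $\x$ near $\xs$ shares a box with $\xs$, and there
$\gamma\le\|\br\|\lesssim s$. Applying \eqref{eq:BL} to $Q(\x/\|\x\|_{\B})$ gives
$h\lesssim\|\x-\xs\|\,s$. By Lemma~\ref{lem:quad}, either $h\lesssim s^2$ or
$h\lesssim h^{1/4}s$. In both cases $h\lesssim s^{4/3}$.

Let $\eps=0$, so that $s^2=2\sum_{i\in T}|x_i|r_i^2$. Put $t=s^{2/3}$, which tends
to zero as $\x\to\xs$, and let $J=\{i:|x_i|>t\}$. Then
\[
|r_i|\le t\quad(i\in J),\qquad |r_ix_i|\le s\sqrt t=t^2\quad(i\in T\setminus J).
\]
Obtain $\hat\x\in\cS$ by setting the entries of $\x$ outside $J$ to zero and
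rescaling by a positive factor. Then $\|\hat\x-\x\|\lesssim t$. Both points lie on
$\cS$ and no entry changes to the opposite sign, so
\begin{equation}\label{eq:hat}
f_0(\hat\x)-f_0(\x)=2\sum_{i\in T}r_i(\hat x_i-x_i)
+(\hat\x-\x)^T(\A-\lambda\B)(\hat\x-\x)=O(t^2).
\end{equation}

On $\R^J$, with the matrix $\B_{JJ}$, consider
$Q(\bz)=\bz^T\A_{JJ}\bz-\rho\sum_{i\in J}\sgn(x_i)z_i$. For $\x$ near $\xs$, the
set $J$ contains the support of $\xs$, and the signs of $\x$ and $\xs$ agree on
that support. Hence $Q(\xs_J)=f_0(\xs)$ and $Q(\hat\x_J)=f_0(\hat\x)$. The bound
on $r_i$ for $i\in J$ gives $\gamma(\hat\x_J)\lesssim t$.

There are finitely many pairs $(J,Q)$. By continuity of $\gamma$, those with
$\gamma(\xs_J)\ne0$ do not occur when $\x$ is close enough to $\xs$. So
Lemma~\ref{lem:quad} applies, with uniform constants. Together with
\eqref{eq:hat}, it gives $h\lesssim t^2$ or $\|\hat\x-\xs\|^4\lesssim h+t^2$. In
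the latter case, either $h\le t^2$ or $\|\x-\xs\|^4\lesssim h+t^4\lesssim h$.
Since $t^2=s^{4/3}$, this proves \eqref{eq:dich}.

It remains to show that $h\lesssim s^{8/7}$. Take $F$ from \eqref{eq:F} with
$q=1$, and write $\x=\mathbf X(\bu)$ and $\xs=\mathbf X(\bu^\star)$. On each
closed orthant, $F$ and its gradient agree with a function analytic away from the
origin and its gradient. Every $\bu$ near $\bu^\star$ shares a closed orthant with
$\bu^\star$, and $\|\bu-\bu^\star\|\lesssim\|\x-\xs\|^{1/2}$. So \eqref{eq:BL} and
\eqref{eq:gradF} give $h\lesssim\|\x-\xs\|^{1/2}s$. Under the second alternative
in \eqref{eq:dich} this becomes $h\lesssim h^{1/8}s$, that is,
$h\lesssim s^{8/7}$. Under the first, $h\lesssim s^{4/3}\lesssim s^{8/7}$.
\end{IEEEproof}

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}
\begin{IEEEproof}
Put $\nu=1$ in the first case and $\nu=0$ in the second. Let $\bv$ be a unit
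vector orthogonal to $\one$ and $\xs$. In the first case take
$\bv=(3,-4,1)^T/\sqrt{26}$, so that $v_3>0$. Choose $\bz$ with
$(\one+\xs)^T\bz=0$ and $\xsT\bz=-1$. Then
\[
\A\xs=\one,\qquad\A\bv=\mathbf0,\qquad\A\bz=\xs .
\]
The off-diagonal entries of $\A$ are positive, since
$(1+x_i^\star)(1+x_j^\star)\ge\max\{1,4x_i^\star x_j^\star\}$ and $1+\alpha<4$.

1) \emph{The iteration map.} For a unit vector $\x$, consider the equations in
$(\x^+,\lambda)$
\begin{equation}\label{eq:step}
\x^+-\x=\Diag(\x)\,\br,\qquad\|\x^+\|=1,\qquad
\text{where }\br:=\A(\x^+-\xs)-\lambda\x^+ .
\end{equation}
They hold at $\x=\x^+=\xs$ and $\lambda=0$. With $\D=\Diag(\xs)$, their
linearization there is $\bd^+-\bd=\D(\A\bd^+-\lambda\xs)$, where $\bd$ and $\bd^+$
are orthogonal to $\xs$. Multiplying by $\xsT$ determines $\lambda$, and
eliminating it gives
\[
\bd^+-\bd=\frac{\one^T\bd^+}{1+\alpha}\,\K\one,\qquad
\K=\D-\frac{\D\xs\xsT\D}{\xsT\D\xs}.
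\]
We have $\one^T\K\one=\alpha-1/\sum_i(x_i^\star)^3$. This is positive by the
Cauchy--Schwarz inequality, because the nonzero entries of $\xs$ are not all
equal. So $\omega=\one^T\K\one/(1+\alpha)$ lies in $(0,1)$, and
$\one^T\bd=(1-\omega)\one^T\bd^+$. The linearized system is therefore uniquely
solvable. By the implicit function theorem, \eqref{eq:step} defines an analytic
map $\x\mapsto\x^+$ on the sphere near $\xs$. Its derivative at $\xs$ has the
eigenvalue $1$, with eigenvector $\bv$, and the eigenvalue $1/(1-\omega)>1$.

If $\x$ is positive and close to $\xs$, then $\x^+$ is positive, because $\br$ is
small. Equation \eqref{eq:step} then reads
$(\A-\Diag(\x)^{-1})\x^+=\lambda\x^+$. By the Perron--Frobenius theorem, $\x^+$ is
the leading eigenvector. Thus $\x\mapsto\x^+$ is the exact IRQM step whenever the
smoothing parameter is at most $\min_ix_i$.

2) \emph{The slow curve.} By the center manifold theorem \cite[Ch.~5]{Shub}, there
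is a locally invariant $C^2$ curve through $\xs$ tangent to $\bv$. Parametrize it
by $t=\bv^T\x$, so that $\x=\xs+t\bv+O(t^2)$. For small $t>0$ this point is
positive. Its image has parameter $t^+=t+O(t^2)$, and
$\x^+-\x=(t^+-t)(\bv+O(t))$.

We have $r_i=(x_i^+-x_i)/x_i$. All $x_i$ stay away from zero, except that
$x_3=tv_3+O(t^2)$ in the first case. Hence, for a constant $c>0$,
\begin{equation}\label{eq:vr}
\bv^T\br=(c+O(t))\,t^{-\nu}(t^+-t),\qquad\|\br\|\lesssim|\bv^T\br| .
\end{equation}
On the other hand, the definition of $\br$ gives
\[
\bv^T\br=-\lambda t^+,\qquad
\bz^T\br=-\tfrac12\|\x^+-\xs\|^2+\lambda(1+O(t)).
\]
The first identity and \eqref{eq:vr} show that $\|\br\|\lesssim|\lambda|t$. The
second then gives $\lambda=\frac12t^2(1+O(t))$. Returning to \eqref{eq:vr}, we
obtain
\[
t^+=t-\frac{1+O(t)}{2c}\,t^{3+\nu}.
\]
For small $t_0>0$, the orbit $t_k$ therefore stays on the curve and decreases to
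zero. The difference $t_{k+1}^{-2-\nu}-t_k^{-2-\nu}$ tends to $(2+\nu)/(2c)$, so
\[
\|\x^{(k)}-\xs\|\asymp t_k\asymp k^{-1/(2+\nu)} .
\]
In the first case $\min_ix_i^{(k)}\gtrsim(k+1)^{-1/3}$, which exceeds $\eps_k$ if
$\eps_0$ is small. In the second case $\min_ix_i^{(k)}>\eps$ if $t_0$ is small. So
the orbit is an exact run, $\bet^{(k)}=\x^{(k)}$, and
$f_{\eps_k}(\x^{(k)})=f_0(\x^{(k)})$.

3) \emph{The objective.} On the nonnegative orthant,
$f_0(\x)=\x^T\A\x-2\,\xsT\A\x$. Therefore
\[
f_0(\x^+)-f_0(\xs)=(\x^+-\xs)^T(\br+\lambda\x^+)
=-\lambda t^2+\tfrac12\lambda t^2+O(t^5)=-\tfrac14t^4+O(t^5).
\]
This gives the stated rates for the objective.
\end{IEEEproof}

\end{document}
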